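# A Short Proof That Maximum Coverage Is Hard in Random-Arrival Edge Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

In *maximum coverage*, we must pick $k$ out of $m$ subsets of $\{1,\ldots,n\}$ so that their union is as large as possible. In the random-arrival edge-streaming model, an algorithm makes one pass over the set-element pairs of the instance, in a uniformly random order. Warneke, Choudhury and Wirth (ESA 2023) showed that, for all fixed $\alpha,\delta>0$, achieving an $\alpha$-approximation with probability $0.9$ in this model takes $\Omega(m^{1-\delta})$ space, even when $k=1$. Their proof is a reduction from multi-party set disjointness. We give a direct proof with the following features.

- It uses no communication lower bound and no concentration inequality. Its only tools are textbook facts about relative entropy and mutual information.
- It gives a stronger bound. For $0<\alpha\le 1$ and $m\ge 20/\alpha$, a single-pass algorithm with success probability $0.9$ needs at least $\alpha^2m/144$ bits, even when $k=1$ and $n=\lfloor 2/\alpha\rfloor+1$. This holds whether the algorithm estimates the optimal coverage or reports the ID of a set.

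**Keywords and phrases** Maximum Coverage, Streaming Algorithm, Random Arrival, Space Lower Bound, Relative Entropy

## 1 Introduction

An instance of maximum coverage consists of $m$ subsets of the universe $[n]=\{1,\ldots,n\}$, identified by IDs in $[m]$, and an integer $k$. The *coverage* of a choice of sets is the size of their union, and OPT denotes the greatest coverage of $k$ sets. When $k=1$, OPT is the size of the largest set.

In the *edge-streaming* model, the instance is presented as a sequence of *edges* $(x,e)$, each stating that the set with ID $x$ contains the element $e$. In the *arbitrary-arrival* version of the model, an adversary orders the edges. In the *random-arrival* version, the adversary chooses only the instance, and the edges are then shuffled uniformly.

One might hope that shuffling lets an algorithm spot a large set using little memory. Warneke, Choudhury and Wirth [14, Theorem 1] ruled this out for every constant approximation factor. This paper gives a short, self-contained proof of their theorem. We consider only single-pass edge-streaming algorithms, and do not revisit the set-streaming algorithms of [14].

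### 1.1 Related work

Table 1 places our bound alongside earlier ones.

**Table 1** Space bounds for single-pass edge-streaming maximum coverage. The notation $\tilde\Theta$ hides polylogarithmic factors.

| Arrival | Approximation | Space | Lower bound rests on | Ref. |
|---|---|---|---|---|
| Arbitrary | $\alpha$ (estimation) | $\tilde\Theta(\alpha^2m)$ | Set disjointness | [10] |
| Random | Any fixed $\alpha>0$ | $\Omega(m^{1-\delta})$ for fixed $\delta>0$ | Set disjointness, random intervals | [14] |
| Random | $20/m\le\alpha\le1$ | $\Omega(\alpha^2m)$ | Chain rules | **Here** |

**Edge-streaming.** Indyk and Vakilian [10] determined the arbitrary-arrival trade-off, obtaining their lower bound from multi-party set disjointness. To handle random arrivals, Warneke et al. [14] combined that reduction with a construction of Andoni et al. [1]. The players receive random intervals of the stream, overlaps between intervals are resolved by random zones, and the resulting order is shown to be nearly uniform. The hardness itself comes from Gronemeier's lower bound for disjointness [9].

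**Repeated items in random streams.** The case $k=1$ is essentially the task of detecting a frequently repeated ID, which has been studied in connection with frequency moments. Chakrabarti, Cormode and McGregor [5] proved lower bounds for disjointness when the input is randomly divided among the players.

In the *needle problem*, a stream of $\ell$ uniform samples must be distinguished from one in which each sample is replaced by a hidden item with probability $p$. Over sufficiently large domains, Lovett and Zhang [12] proved an $\Omega(1/(p^2\ell\log \ell))$ space bound, using an asymmetric version of disjointness and a carefully designed random system of intervals. Braverman et al. [3] removed the logarithm by developing a multi-pass information measure. Both results allow any constant number of passes.

These results offer other routes to coverage lower bounds, since one can attach an element to each item of the stream. Such a reduction is short, but it leaves the difficulty inside the theorem it invokes.

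### 1.2 Our contributions

We prove the following from first principles.

▶ **Theorem 1.** *Let $0<\alpha\le1$ and $m\ge20/\alpha$. Suppose that a single-pass algorithm $\alpha$-approximates maximum coverage on $m$ sets with probability at least $0.9$ in the random-arrival edge-streaming model. Then it uses at least $\alpha^2m/144$ bits of space. This holds even for $k=1$ and $n=\lfloor2/\alpha\rfloor+1$, and for both estimation and ID-reporting.*

For fixed $\alpha$ the bound is $\Omega(m)$, which implies the $\Omega(m^{1-\delta})$ bound of [14] for every $\delta>0$. Our main contribution is the proof rather than the improved bound.

**The approach.** We compare a stream of singleton sets with one in which a fresh ID is planted at a few marked positions. We cut the stream at the marked positions themselves, so no players or intervals have to be arranged. The relative entropy between the two runs is then at most a sum with one term for each marked position. That term measures how much the algorithm remembers about the position when the next marked position arrives, or when the stream ends. A small memory holds little information about a typical earlier position, so the sum is small.

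**Sources of ideas.** Several ingredients have precedents.

- Our quantities $c(i,j)$ are conditional versions of the terms in the information measure of Braverman, Garg and Woodruff [4]. Its multi-pass extension underlies the needle bound of [3], which is the closest earlier argument.
- Planting an item in only about half of the available places is the simplification behind the "mostly" set disjointness problem of Kamath, Price and Woodruff [11].
- Conditioning on auxiliary variables to make the inputs independent goes back to Bar-Yossef et al. [2]. We do this by pairing each ID with a decoy, as in the supersample of Steinke and Zakynthinou [13].
- Chakrabarti, Khot and Sun [6] exploited one-way structure to obtain an optimal disjointness bound, and Gronemeier [9] analysed disjointness through relative entropy.

## 2 Detecting a Planted ID

In this section, we fix the model and prove the one lemma that we need.

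### 2.1 Preliminaries

**The model.** An $s$-bit algorithm is in one of at most $2^s$ states between consecutive edges. It knows $m$, $n$, $k$ and the stream length, and has free access to a random string $\rho$. Each new state is a function of the previous state, the current edge, the position of that edge, and $\rho$. The output is a function of the final state and $\rho$.

For $k=1$, an $\alpha$-approximation is either a number in $[\alpha\cdot\mathrm{OPT},\mathrm{OPT}]$ (*estimation*) or the ID of a set of size at least $\alpha\cdot\mathrm{OPT}$ (*ID-reporting*). The success guarantee must hold for every instance, with probability taken over $\rho$ and the arrival order.

**Information theory.** For distributions $P$ and $Q$, the relative entropy is $D(P\,\|\,Q)=\sum_uP(u)\log_2(P(u)/Q(u))$. A random variable inside $D$ stands for its distribution. We use the following standard facts [7, 8].

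- **(F1) Mutual information.** The quantity $I(A;B\mid C)$ is the expected relative entropy between the distribution of $B$ given $(A,C)$ and the distribution of $B$ given $C$. It is at most $s$ if $B$ takes at most $2^s$ values. Moreover, $I(A_1,\ldots,A_r;B\mid C)=\sum_iI(A_i;B\mid A_{<i},C)$.
- **(F2) Chain rule.** $D(A,B\,\|\,A',B')=D(A\,\|\,A')+\mathbb E_{a\sim A}\,D\big((B\mid A=a)\,\|\,(B'\mid A'=a)\big)$. Hence, for two Markov chains with the same initial distribution, the relative entropy between their trajectories is the sum over steps of the expected relative entropy between their transitions. Each expectation is over the current state of the *first* chain.
- **(F3) Data processing.** $D(f(A)\,\|\,f(A'))\le D(A\,\|\,A')$ for every function $f$.
- **(F4) Pinsker's inequality.** If an event has probability $p$ under $P$ and $q$ under $Q$, then $D(P\,\|\,Q)\ge\frac{2}{\ln2}(p-q)^2$.

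### 2.2 The planting lemma

Let $m\ge2\ell+1$, and let $Z,X_1,\ldots,X_\ell$ be a uniformly random sequence of distinct IDs from $[m]$. We call $X_1,\ldots,X_\ell$ the *plain sequence*. For a nonempty set $T\subseteq[\ell]$, the *$T$-planted sequence* is obtained by replacing $X_i$ with $Z$ with probability $1/2$, independently for each $i\in T$.

Consider a deterministic machine with at most $2^s$ states that reads $\ell$ IDs in order. Its transitions may depend on the position. Let $M$ be its final state on the plain sequence, and let $M^T$ be its final state on the $T$-planted sequence.

▶ **Lemma 2.** *There are numbers $c(i,j)\ge0$ for $1\le i<j\le\ell+1$, depending on the machine but not on $T$, with the following properties.*

1. *For every $j$, we have $\sum_{i<j}c(i,j)\le s$.*
2. *For every $T=\{j_1<\cdots<j_t\}$, writing $j_{t+1}=\ell+1$, we have*
$$D(Z,M\,\|\,Z,M^T)\le\sum_{r=1}^tc(j_r,j_{r+1}).$$

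**Proof.** Draw *decoys* $Y_1,\ldots,Y_\ell$ so that $Z$, the $X_i$ and the $Y_i$ form a uniformly random sequence of $2\ell+1$ distinct IDs. The machine never sees the decoys. Let $V_i$ be the unordered pair $\{X_i,Y_i\}$, and let $V=(V_1,\ldots,V_\ell)$. Given $V$ and $Z$, the $X_i$ are independent, and each is uniform in its pair.

Let $M_j$ be the state after reading $X_1,\ldots,X_{j-1}$, so that $M=M_{\ell+1}$. Define
$$c(i,j)=I(X_i;M_j\mid X_{<i},V).$$
By (F1), $\sum_{i<j}c(i,j)=I(X_{<j};M_j\mid V)\le s$, which is Property 1.

For Property 2, we first express $c(i,j)$ in terms of $Z$. For an ID $x$, let $P_{ij}(x)$ be the distribution of the state reached as follows: start in $M_i$, read $x$ at position $i$, and then read independent uniform members of $V_{i+1},\ldots,V_{j-1}$. Given $X_{<i}$ and $V$, the state $M_j$ has distribution $\frac12P_{ij}(X_i)+\frac12P_{ij}(Y_i)$. Given $X_i$ as well, it has distribution $P_{ij}(X_i)$. Therefore,
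$$
\begin{aligned}
c(i,j)&=\mathbb E\,D\big(P_{ij}(X_i)\,\big\|\,\tfrac12P_{ij}(X_i)+\tfrac12P_{ij}(Y_i)\big)\\
&=\mathbb E\,D\big(P_{ij}(X_i)\,\big\|\,\tfrac12P_{ij}(X_i)+\tfrac12P_{ij}(Z)\big).
\end{aligned}\tag{1}
$$
The first equality is (F1). For the second, note that the map $x\mapsto P_{ij}(x)$ is determined by $X_{<i}$ and $V_{i+1},\ldots,V_{j-1}$. Exchanging $Y_i$ with $Z$ changes neither these variables nor $X_i$, and it preserves the joint distribution of all the IDs.

Now fix $T$, and condition on
$$W=\big(Z,\ (X_h)_{h\in T},\ (V_h)_{h\notin T}\big).$$
Given $W$, each of the two sequences has independent entries. At a position $h\notin T$, both entries are uniform in $V_h$. At a position $h\in T$, the plain entry is $X_h$, and the planted entry is uniform in $\{X_h,Z\}$.

In each run, record the state just before each of the positions $j_1,\ldots,j_t$, and then the final state. Given $W$, these records are two Markov chains. They have the same initial distribution, because nothing is planted before $j_1$.

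Consider the step from $i=j_r$ to $j=j_{r+1}$. No position strictly between $i$ and $j$ lies in $T$. So, from the state $M_i$, the plain chain moves according to $P_{ij}(X_i)$, whereas the planted chain would move according to $\frac12P_{ij}(X_i)+\frac12P_{ij}(Z)$.

Apply (F2) to the two chains and average over $W$. By (1), this step contributes exactly $c(i,j)$. Hence the relative entropy between the pair ($W$, plain record) and the pair ($W$, planted record) is $\sum_rc(j_r,j_{r+1})$. Since $Z$ is part of $W$ and the final state is part of the record, Property 2 follows from (F3). ◀

## 3 Hardness of Edge-Streaming

We now prove Theorem 1. Let $\mathcal A$ be an $s$-bit algorithm with the stated guarantee, and set
$$t=\lfloor2/\alpha\rfloor+1,\qquad w=\left\lfloor\frac{m-1}{2t}\right\rfloor,\qquad\ell=tw.$$
Then $2/\alpha<t\le3/\alpha$ and $m\ge2\ell+1$. Also $w\ge1$, since $2t+1\le7/\alpha\le m$. We take $k=1$ and the universe $[t]$.

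**Constructing the stream.** Take $\ell$ cards. Write each element of $[t]$ on $w$ of the cards, and *mark* one card for each element. Draw $\ell+1$ distinct IDs uniformly at random. Give one to each card, and call the remaining one $Z$.

- In the *plain instance*, each card contributes the edge formed by its ID and its element.
- In the *planted instance*, each marked card first has its ID replaced by $Z$, independently with probability $1/2$.

Either instance has $\ell$ distinct edges, and IDs that appear on no card denote empty sets. Shuffle the cards uniformly, independently of all these choices, and feed the edges to $\mathcal A$. Given the instance, the order is exactly uniform, so the guarantee of $\mathcal A$ applies in both cases.

Let $e_j$ be the element on the $j$th card after shuffling, and let $X_j$ be its original ID. Let $T$ be the set of positions of the marked cards, and put $R=(\rho,e_1,\ldots,e_\ell)$. Write $M$ and $M^T$ for the final states of $\mathcal A$ on the plain and planted streams. We bound
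$$\Delta=D(R,T,Z,M\,\|\,R,T,Z,M^T)$$
from above and from below.

▷ **Claim 3.** $\Delta\le(t+1)s/w$.

*Proof.* Fix $R$. Then $\mathcal A$ is a deterministic machine reading a sequence of IDs, and Lemma 2 supplies numbers $c(i,j)$ for it. The IDs and the replacement coins are independent of $(R,T)$. So, given $T$ as well, the machine reads precisely the plain or the $T$-planted sequence of Section 2.2.

Given $R$, the set $T$ contains one uniformly random position among the $w$ positions of each element, independently for different elements. Thus a given position lies in $T$ with probability $1/w$, and two given positions both lie in $T$ with probability at most $1/w^2$. Hence
$$
\mathbb E\left[\sum_{r=1}^tc(j_r,j_{r+1})\,\middle|\,R\right]
\le\frac1{w^2}\sum_{j\le\ell}\sum_{i<j}c(i,j)+\frac1w\sum_{i\le\ell}c(i,\ell+1)
\le\frac{\ell s}{w^2}+\frac sw=\frac{(t+1)s}{w},
$$
where the second inequality is Property 1. By (F2) and Property 2, $\Delta$ is at most the average of the left-hand side over $R$. ◁

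**Using the output of $\mathcal A$.** Say that $\mathcal A$ *detects* if it outputs an estimate greater than $1$ or, in the case of ID-reporting, if it outputs $Z$. This event is determined by $R$, $Z$ and the final state.

▷ **Claim 4.** $\Delta\ge1/3$.

*Proof.* On the plain stream, $\mathcal A$ detects with probability at most $0.1$. For estimation, this is because $\mathrm{OPT}=1$. For ID-reporting, it is because, given the stream and $\rho$, the ID $Z$ is uniform among the $m-\ell\ge m/2\ge10$ unused IDs.

In the planted instance, the size of the set with ID $Z$ is the number of heads in $t$ fair coin tosses. By symmetry, this is at least $t/2>1/\alpha$ with probability at least $1/2$. In that event $\alpha\cdot\mathrm{OPT}>1$, while every other set has size at most $1$, so every correct answer is a detection. Thus $\mathcal A$ detects on the planted stream with probability at least $0.9/2=0.45$.

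By (F4), $\Delta\ge\frac2{\ln2}(0.35)^2>1/3$. ◁

Together, the claims give $s\ge w/(3(t+1))$. Since $m\le2t(w+1)\le4tw$, $t\le3/\alpha$ and $t+1\le4/\alpha$, we obtain
$$s\ge\frac{m}{12\,t(t+1)}\ge\frac{\alpha^2m}{144}.$$
This proves Theorem 1. ◀
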